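# On the Value of Reported Degrees for Estimating Peer Effects in Sampled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many sampled individuals must report their degree for exogenous peer effects to be estimable from a randomly sampled subgraph of a population of unknown size. We give a closed-form estimator that works with any number of reports, including none, and show that its rate is minimax optimal. Suppose that $n$ individuals, a non-vanishing fraction of the population, are sampled from a graph with degrees of order $d$. With no reports, uniformly consistent estimation is possible if and only if $d=o(n^{2/5})$, or $d=o(n^{1/3})$ under heteroskedasticity. One report extends this range to $d=o(n)$, and about $n/d^2$ reports give the rate available when the whole graph is known. The same method estimates the population size.

## 1 Introduction

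Regressions on peers' mean covariates (Manski, 1993; Bramoullé et al., 2009) are biased when the network is sampled (Chandrasekhar and Lewis, 2016). Most corrections need outside information on how much of the network is missing. Yauck (2022) has every sampled individual report their population degree. Marray (2025) needs the mean number of missing links, Boucher and Houndetoungan (2025) an estimate of the network's distribution, and Lewbel et al. (2025) repeated or unsymmetrized link reports. The closest work to ours is that of Rose and Yu (2021), who identify peer effects when the sampling probability is unknown. Their outcome model is richer than ours, but their network consists of disjoint groups of bounded size, and they recover the sampling probability from the observed group sizes. On a general network with growing degrees, the sampled graph may carry no information on that probability.

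This paper determines what reported degrees are worth in the model and design of Yauck (2022). We show that the outcomes themselves reveal the sampling fraction, with no model of link formation. We then find the minimax rate as a function of the sample size, the order and variance of the degrees, and the number of reports. When the whole graph is observed, large degrees are known to slow estimation (Hayes and Levin, 2024; Wang and Jadbabaie, 2025), to the rate $\sqrt{d/n}$ in the present model. With no reports, the worst-case rate turns out to be $d^{5/4}/\sqrt n$, and the hardest graphs are those of intermediate degree heterogeneity.

Section 2 describes the population and the design. Section 3 states the model and the identity behind our method. Section 4 constructs the estimator, and Section 5 establishes its optimality. All proofs are collected in the Appendix.

## 2 Population graph and sampling design

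### 2.1 The population graph

Let $G=(V,E)$ be a simple undirected graph with $|V|=N$, adjacency matrix $(s_{jk})$ and degrees $d_j$. Write $\bar d$ for the mean degree and $v_G=N^{-1}\sum_j(d_j-\bar d)^2$. The sample size is $n$, and $K\ge1$ is a fixed constant.

**Assumption 1 (Population graph).** *The graph is connected and, for numbers $d\ge1$ and $v\in[d,d^2]$,*
$$n\le N\le Kn,\qquad d\le d_j\le Kd\ \text{ for all }j,\qquad v/K\le d+v_G\le Kv.$$

The last condition only names the order of $d+v_G$. Regular and Erdős–Rényi graphs have $v\asymp d$, while widely spread degrees give $v\asymp d^2$.

### 2.2 Sampling and degree reports

We draw $n$ individuals at random without replacement and label them $V_R=\{1,\dots,n\}$ in order of selection. The data consist of:

- the covariates $x_j$ and outcomes $y_j$ for $j\in V_R$;
- the recruitment graph $G_R$, which is the subgraph induced by $V_R$;
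- the degrees $d_1,\dots,d_m$ of the first $m$ recruits, where $0\le m\le n$.

The size $N$ is unknown. The design of Yauck (2022) is the case $m=n$. Let $r_j$ be the degree of $j$ in $G_R$, with sample mean $\bar r$. We call $f=(n-1)/(N-1)$ the sampling fraction.

## 3 Model and identification

### 3.1 The outcome model

Outcomes follow
$$y_j=\beta_0+\beta_1x_j+\beta_2\,d_j^{-1}\sum_{k\in V}s_{jk}x_k+\epsilon_j. \tag{1}$$

**Assumption 2 (Covariates and errors).** *The covariates, the errors and the sample are mutually independent. The $x_j$ are i.i.d. with variance $\sigma_x^2\ge1/K$. The $\epsilon_j$ are independent with mean zero and variances $\sigma_j^2$. All fourth central moments are at most $K$, and $1/K\le|\beta_2|\le K$.*

Let $\mathcal P_0$ be the class of populations satisfying (1) and Assumptions 1 and 2. Let $\mathcal P_1$ be the subclass in which all $\sigma_j^2$ are equal. The index $\kappa\in\{0,1\}$ specifies the class in use.

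The quantities $d$, $v$ and $m$ may vary with $n$. All $O_p$ statements are uniform over these quantities and over $\mathcal P_\kappa$, for fixed $K$.

### 3.2 Identification of the sampling fraction

Given the sample, the covariance between $y_j$ and the sum of the covariates of its recruited neighbors is $\beta_2\sigma_x^2r_j/d_j$. Averaging over $j$ reveals only the product $\beta_2f$. The following identity separates the two factors.

**Proposition 1.** *For any graph with $N\ge3$ and no isolated vertex, the first recruit satisfies*
$$\mathbb E\Big[\frac{r_1}{d_1}\Big]=f,\qquad \mathrm{Cov}\Big(r_1,\frac{r_1}{d_1}\Big)=f(1-f)\,\frac{N-1-\bar d}{N-2}.$$

Apart from a finite population correction, the covariance does not depend on the graph. The idea resembles the moment estimator of an unknown binomial index (Haldane, 1941). Here each individual has its own unknown index $d_j$, and the peer effect supplies the factor $1/d_j$ that cancels it.

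When $\kappa=1$ there is a second source of information. The variance of $y_j$ contains the term $\beta_2^2\sigma_x^2/d_j$, while its covariance with one neighbor's covariate is $\beta_2\sigma_x^2/d_j$. Contrasting individuals with high and low $r_j$, and taking a ratio, gives $\beta_2$. This adapts the variance contrasts of Graham (2008) to unobserved degrees.

## 4 Analytical corrections with few reported degrees

Let $\bar x$ and $\hat\sigma_x^2$ be the sample mean and variance of the covariate. Let $e_j$ be the residuals from the least squares regression of $y_j$ on $(1,x_j)$, and put $S_j=\sum_{k\in V_R}s_{jk}(x_k-\bar x)$.

Set $h_j=r_j-\bar r_+$ if $r_j>0$, where $\bar r_+$ is the mean of the positive $r_j$, and $h_j=0$ otherwise. Thus $\sum_jh_j=0$. With the convention $0/0=0$, define
$$(T_1,T_2,T_3,T_4)=\frac1{n\hat\sigma_x^2}\sum_{j=1}^n\Big(e_jS_j,\ \ (r_j-\bar r)e_jS_j,\ \ h_je_j^2,\ \ \frac{h_je_jS_j}{r_j}\Big).$$

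By Proposition 1, $T_1$ estimates $\beta_2f$ and $T_2$ estimates $\beta_2f(1-f)$. This suggests the estimator
$$\frac{T_1^2}{T_1-T_2},$$
which uses neither degrees nor $N$. The variance contrast suggests $T_3/T_4$. The reports suggest $T_1/\hat f$, where $\hat f=m^{-1}\sum_{j\le m}r_j/d_j$.

We combine the three equations $g_i\approx\beta_2a_i$ by weighted least squares. Let $\hat d=1+\bar r$ and $\hat v=\hat d+n^{-1}\sum_j(r_j-\bar r)^2$, and define:

| $i$ | $g_i$ | $a_i$ | weight $\omega_i$ |
|---|---|---|---|
| 1 | $T_1^2$ | $T_1-T_2$ | $n/(\hat d\hat v)$ |
| 2 | $T_3$ | $T_4$ | $\kappa n/\hat v$ |
| 3 | $T_1$ | $\hat f$ | $\min(m\hat d,\ n/\hat d)$ |

The third row is dropped when $m=0$. The estimators are
$$\hat\beta_2=\frac{\sum_i\omega_ia_ig_i}{\sum_i\omega_ia_i^2},\qquad \hat N=\frac{n\hat\beta_2}{T_1}.$$
They need no tuning and no knowledge of $d$, $v$ or $K$. Their accuracy is governed by
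$$I_\kappa=\min\Big(md,\frac nd\Big)+\frac n{dv}+\kappa\,\frac{nv}{d^4}. \tag{2}$$

**Theorem 1.** *If $I_\kappa\to\infty$, then, uniformly over $\mathcal P_\kappa$,*
$$\hat\beta_2-\beta_2=O_p(I_\kappa^{-1/2}),\qquad \hat N/N-1=O_p(I_\kappa^{-1/2}).$$
*If $N$ is known, then $T_1/f-\beta_2=O_p(\sqrt{d/n})$ for every $m$.*

In particular, bounded degrees allow $\sqrt n$-consistent estimation of both $\beta_2$ and $N/n$ with no reports at all.

## 5 Optimality study

The next theorem shows that none of the three terms in (2) can be improved.

**Theorem 2.** *There are absolute constants $c,K_0,n_0>0$ with the following property. Let $K\ge K_0$, $n\ge n_0$, $K_0\log n\le d\le n/K_0$, $v\in[d,d^2]$ and $0\le m\le n$. Then every estimator $\tilde\beta_2$ satisfies*
$$\sup_{\mathcal P_\kappa}\ \mathbb P\Big(|\tilde\beta_2-\beta_2|\ge c\min(1,I_\kappa^{-1/2})\Big)\ge\frac14,$$
*even if the errors are known to be Gaussian. If $m\le n/d^2$, the same bound holds for $|\tilde N/N-1|$, for every estimator $\tilde N$. The lower bound $c\sqrt{d/n}$ for $\beta_2$ holds even if $G$ and all covariates are known.*

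Degree heterogeneity works in two directions. It adds noise to $T_2$, which gives the term $n/(dv)$, and it adds signal to the variance contrast, which gives $nv/d^4$. The sum is smallest at $v=d^{3/2}$, where it equals $2n/d^{5/2}$. Without the variance contrast, the worst case is $v=d^2$.

**Corollary 1.** *In the range of Theorem 2, the minimax error for $\beta_2$ has the following order, capped at a constant.*

| Data | Class | Minimax error | Uniform consistency possible iff |
|---|---|---|---|
| $m=0$ | $\kappa=1$, all $v$ | $d^{5/4}/\sqrt n$ | $d=o(n^{2/5})$ |
| $m=0$ | $\kappa=0$, all $v$ | $d^{3/2}/\sqrt n$ | $d=o(n^{1/3})$ |
| $m=0$ | either $\kappa$, $v=d$ | $d/\sqrt n$ | $d=o(n^{1/2})$ |
| $m\ge n/d^2$, or $N$ known | either $\kappa$, any $v$ | $\sqrt{d/n}$ | $d=o(n)$ |

*Moreover, $m=1$ gives uniform consistency whenever $d=o(n)$. When $N$ is unknown and $d=o(n)$, the rate $\sqrt{d/n}$ requires $m$ to be at least of order $n/d^2$.*

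The last two claims hold because $I_\kappa\ge\min(d,n/d)+n/d^3$ when $m\ge1$, and $I_\kappa\le md+2n/d^2$ always.

## 6 Discussion

As far as rates are concerned, reported degrees serve only to estimate the sampling fraction. They can be dispensed with when $N$ is known, and a subsample of reports suffices when it is not. With no reports, the outcomes take over this role, at a worst-case cost of a factor $d^{3/4}$ under equal error variances.

The outcomes are also what makes $N$ estimable. In the proof of Theorem 2, populations of sizes $2n$ and $3n$ give exactly the same distribution to the recruitment graph and the covariates.

Our results concern rates, and we have not derived a limit law or studied finite sample performance. We have assumed comparable degrees, a non-vanishing sampling fraction, a peer effect bounded away from zero, and covariates independent of the graph. The corresponding rates under homophily or with endogenous effects remain open.

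## Appendix

### Proof of Proposition 1

Given the identity of the first recruit, $r_1$ is hypergeometric with mean $fd_1$ and variance $d_1f(1-f)(N-1-d_1)/(N-2)$. Hence $\mathbb E[r_1]=f\bar d$, $\mathbb E[r_1/d_1]=f$ and
$$\mathbb E[r_1^2/d_1]=f^2\bar d+f(1-f)\frac{N-1-\bar d}{N-2}.\qquad\square$$

### Proof of Theorem 1

Constants in this proof depend only on $K$. Note that $f\ge1/(2K)$ and $d\le Kn$. Write $\|M\|_F$ for the Frobenius norm and $\tilde x=(x_j-\bar x)_{j\le n}$.

**Lemma 1.** *Let $M$ be an $n\times n$ matrix determined by $G_R$. Then*
$$\hat\sigma_x^{-2}e^\top M\tilde x=\beta_2\sum_{j,k}M_{jk}s_{jk}/d_j+O_p(\|M\|_F).$$
*If $M$ is diagonal, then*
$$\hat\sigma_x^{-2}e^\top Me=\sum_jM_{jj}\big(\beta_2^2/d_j+\sigma_j^2/\sigma_x^2\big)+O_p(\|M\|_F).$$

*Proof.* Condition on the sample. By invariance of $e$ and $\tilde x$, assume $\beta_0=\beta_1=\mathbb Ex_j=0$. The matrix $(s_{jk}/d_j)$ has row sums 1 and column sums at most $K$, so its operator norm is at most $\sqrt K$. The sample vectors $x$ and $y$ are therefore images, under maps of bounded norm, of a vector $Z$ of independent centered variables with bounded fourth moments.

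For such a vector, $\mathrm{Var}(Z^\top AZ)\le C\|A\|_F^2$ and $\mathrm{Var}(a^\top Z)\le C\|a\|^2$. So, for $u,u'\in\{x,y\}$,
$$u^\top Mu'=\mathbb E[u^\top Mu']+O_p(\|M\|_F),\qquad |\mathbb E[u^\top Mu']|\le C\sqrt n\|M\|_F.$$
Also $\mathbf 1^\top Mu$ and $u^\top M\mathbf 1$ are $O_p(\sqrt n\|M\|_F)$, and $|\mathbf 1^\top M\mathbf 1|\le n\|M\|_F$.

Since $s_{jj}=0$, we have $\mathbb E[x_jy_j]=0$. The same variance bounds then show that $\bar x$, $\hat\sigma_x^2-\sigma_x^2$ and both least squares coefficients are $O_p(n^{-1/2})$. Replacing $(e,\tilde x,\hat\sigma_x)$ by $(y,x,\sigma_x)$ thus changes either form by $O_p(\|M\|_F)$. Finally, $\mathbb E[y_jx_k]=\beta_2\sigma_x^2s_{jk}/d_j$ and $\mathbb E[y_j^2]=\beta_2^2\sigma_x^2/d_j+\sigma_j^2$. $\square$

**Lemma 2.** *Let $\bar f=n^{-1}\sum_jr_j/d_j$ and $\Gamma=n^{-1}\sum_jh_j/d_j$, with sums over $V_R$. Then:*

*(a) $\bar f=f+O_p(n^{-1/2})$, $\ \bar r=f\bar d+O_p(d/\sqrt n)$, and*
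$$n^{-1}\sum_j(r_j-\bar r)r_j/d_j=f(1-f)+O_p(d/\sqrt n);$$

*(b) $\hat v=O_p(v)$, and $\hat f=\bar f+O_p((md)^{-1/2})$ if $m\ge1$;*

*(c) $v/d^2\le C|\Gamma|+O_p(1/d)$.*

*Proof.* (a) Exchanging a recruit for a non-recruit changes $r_j$ by at most 1 for at most $2Kd$ other recruits. It therefore changes $\sum r_j/d_j$ by $O(1)$, and $\sum r_j$ and $\sum r_j^2/d_j$ by $O(d)$. A function of the sampled set that changes by at most $L$ under an exchange has variance at most $nL^2$, because the increments of its Doob martingale are bounded by $L$. The three means were computed in the proof of Proposition 1, and (a) follows.

(b) Put $\xi_j=r_j-fd_j$. Then $\mathbb E\xi_j^2\le Kd$, so $n^{-1}\sum\xi_j^2=O_p(d)$. Next,
$$\sum(r_j-\bar r)^2\le2\sum\xi_j^2+2\sum(d_j-\bar d)^2=O_p(nv).$$
Given the sampled set, the reporting individuals form a simple random subsample. So $\hat f$ has conditional mean $\bar f$ and conditional variance at most $(mn)^{-1}\sum\xi_j^2/d^2$.

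(c) Let $\mathrm{cov}_R$ denote empirical covariance over $V_R$, and let $v_R=\mathrm{cov}_R(d_j,d_j)$. We have
$$-\mathrm{cov}_R(d_j,1/d_j)=\frac1{2n^2}\sum_{j,k}\frac{(d_j-d_k)^2}{d_jd_k}\ge\frac{v_R}{K^2d^2}.$$
The empirical variance of $1/d_j$ is at most $v_R/d^4$. By the Cauchy–Schwarz inequality,
$$-\mathrm{cov}_R(r_j,1/d_j)\ge\frac{fv_R}{K^2d^2}-\frac{\sqrt{v_R}\,O_p(\sqrt d)}{d^2}\ge\frac{fv_R}{2K^2d^2}-O_p(1/d).$$
Since $|d_j-\bar d|\le Kd$, Chebyshev's inequality gives
$$v_R=v_G+O_p\big(d\sqrt{v_G/n}\big)\ge v_G/2-O_p(d^2/n)\ge v/(2K)-O_p(d).$$

It remains to compare $\Gamma$ with $\mathrm{cov}_R(r_j,1/d_j)$. Each equals $\bar f$ minus $\bar r$ times an average of $1/d_j$, taken over $\{r_j>0\}$ and over $V_R$ respectively. They therefore differ by at most $K$ times the fraction of recruits with $r_j=0$. That fraction has mean at most $(1-f)^d=O(1/d)$. $\square$

We now prove the theorem. By Lemma 2(a), $\hat v\ge\hat d\asymp d$ with probability tending to one. Also $\sum h_j^2\le n\hat v$. The matrices defining $T_1,\dots,T_4$ thus have squared Frobenius norms at most $Kd/n$, $Kd\hat v/n$, $\hat v/n$ and $\hat v/n$. Lemmas 1 and 2 give
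$$T_1=\beta_2f+O_p\big(\sqrt{d/n}\big),\qquad T_2=\beta_2f(1-f)+O_p\big(\sqrt{d\hat v/n}\big).$$
When $\kappa=1$, since $\sum h_j=0$, they also give
$$T_3=\beta_2^2\Gamma+O_p\big(\sqrt{\hat v/n}\big),\qquad T_4=\beta_2\Gamma+O_p\big(\sqrt{\hat v/n}\big).$$
With $(\alpha_1,\alpha_2,\alpha_3)=(\beta_2f^2,\beta_2\Gamma,f)$, these expansions and Lemma 2(b) yield
$$\sum_i\omega_i(a_i-\alpha_i)^2=O_p(1),\qquad\sum_i\omega_i(g_i-\beta_2a_i)^2=O_p(1). \tag{3}$$

Both $|\alpha_1|$ and $\alpha_3$ are bounded away from zero. Hence $n/(dv)=O_p(\omega_1\alpha_1^2)$ and $\min(md,n/d)=O_p(\omega_3\alpha_3^2)$. By Lemma 2(c),
$$\kappa\frac{nv}{d^4}\le C\kappa\frac nv\Gamma^2+O_p\Big(\frac n{vd^2}\Big)=O_p(\omega_2\alpha_2^2+\omega_1\alpha_1^2).$$
Thus $I_\kappa=O_p(\sum\omega_i\alpha_i^2)$. Since $I_\kappa\to\infty$, the first part of (3) gives $I_\kappa=O_p(\sum\omega_ia_i^2)$. By the second part and the Cauchy–Schwarz inequality,
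$$(\hat\beta_2-\beta_2)^2\le\frac{\sum\omega_i(g_i-\beta_2a_i)^2}{\sum\omega_ia_i^2}=O_p(1/I_\kappa).$$
The remaining claims follow from the expansion of $T_1$, since $I_\kappa\le3n/d$ and $n/f=N(1+O(1/n))$. $\square$

### Proof of Theorem 2

We use Le Cam's method with two mixtures (Tsybakov, 2009, Chapter 2). Write TV for total variation distance and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\mathrm{TV}^2\le\mathrm{Hel}^2\le2\,\mathrm{TV}$, and $\mathrm{Hel}^2$ is subadditive over products.

We also use the following bounds (Barbour, Holst and Janson, 1992, Chapter 1). A sum of independent Bernoulli$(p_i)$ variables with mean $\nu$ is within $\nu^{-1}\sum p_i^2$ of Poisson$(\nu)$ in total variation, and within $C\nu^{-1/2}\sum p_i^2$ in the Wasserstein distance $W_1$.

Implied constants are now absolute. A small constant $b\in(0,1/3]$ is chosen in Step 5, and $K_0\ge1/b$ is then taken large.

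**Step 1: random populations.** Put
$$p=8d/n,\qquad\lambda=np/2=4d,\qquad\tau=\sqrt v/(2d)\le1/2.$$
Let $N=\theta n$ with $\theta\in[2,3]$. Each vertex independently receives a type with three independent components:

- a side, uniform on $\{1,2\}$;
- a covariate $x_j$, uniform on $\{-1,1\}$;
- a weight $w_j$ with density $\rho(w)=\tau^{-1}\cos^2\{\pi(w-1)/(2\tau)\}$ on $[1-\tau,1+\tau]$.

Note that $\int\rho'^2/\rho=\pi^2/\tau^2$. Edges appear independently with probability $p_{jk}=pw_jw_k\le1/2$ between sides, and $p_{jk}=0$ within sides. This is a bipartite form of the model of Chung and Lu (2002).

Set $\beta_0=\beta_1=0$ and $\beta_2=b\theta$. The errors are Gaussian with variance $\varsigma_\theta(w_j)\in[0.9,1]$, where
$$\varsigma_\theta(w)=1-\frac{b^2(\theta-2)}{\lambda}\ \ \text{if }\kappa=1,\qquad\varsigma_\theta(w)=1-\frac{b^2(\theta-2)}{\lambda w}\ \ \text{if }\kappa=0.$$

Given $w_j$, the degree $d_j$ is binomial with mean $(N-1)pw_j/2\in[3d,18d]$. Since $d\ge K_0\log n$, Chernoff's bound puts all degrees in $[d,36d]$ with probability $1-o(1)$. The graph contains a random bipartite graph with nearly equal sides and edge probability $2d/n$, so it is connected with probability $1-o(1)$.

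The conditional means of the degrees have empirical variance of order $d^2\tau^2\asymp v$, with probability $1-o(1)$. By Markov's inequality, the mean squared deviation of the degrees from these means is $O(d)$ with probability at least $0.99$. On these events the triangle inequality gives $d+v_G\asymp v$.

The covariates are independent of the sides, weights and edges. Fixing the latter therefore gives a member of $\mathcal P_\kappa$ with probability at least $0.98$, for large $n$.

By exchangeability, we may take the first $n$ vertices as the sample. Let $\mathcal H$ consist of their types and $G_R$. The law of $\mathcal H$ does not depend on $\theta$. The remaining data are $O_j=(d_j,y_j)$ for $j\le m$ and $O_j=y_j$ for $j>m$. Let $P_\theta$ be the law of the observed data.

**Step 2: many reports.** Fix any graph satisfying Assumption 1, with sign covariates and $N(0,1)$ errors. Compare $\beta_2=1$ with $\beta_2=1+\frac12\sqrt{d/n}$. Even if $G$ and all covariates are revealed, the Kullback–Leibler divergence is
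$$\frac d{8n}\,\mathbb E\sum_{j\le n}d_j^{-1}\le\frac18.$$
Pinsker's inequality gives $\mathrm{TV}\le1/4$, and hence the lower bound $c\sqrt{d/n}$. This settles the case $m>n/d^2$, in which $I_\kappa\ge n/d$. From now on, $m\le n/d^2$.

**Step 3: Poisson approximation.** Let $z_j=\sum_{k\le n}s_{jk}x_k$, and let $H_j^\pm$ count the unrecruited neighbors of $j$ with covariate $\pm1$. Then
$$d_j=r_j+H_j^++H_j^-,\qquad y_j=b\theta X_j+\epsilon_j,\qquad X_j=\frac{z_j+H_j^+-H_j^-}{d_j},$$
with $X_j=0$ if $d_j=0$. Let $Q_\theta$ be the law of the data when, given $\mathcal H$, the $H_j^\pm$ are instead independent Poisson variables with mean $\nu_j=(\theta-1)\lambda w_j/2$. It is defined for all real $\theta\in[2,3]$. We claim that
$$\mathrm{TV}(P_\theta,Q_\theta)\le Cb+o(1). \tag{4}$$

Let $\psi(y;u,\varsigma)$ be the $N(u,\varsigma)$ density, with primes denoting derivatives in $u$. For $|u|\le1$ and $\varsigma\in[0.9,1]$, its first three derivatives are bounded by
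$$\Psi(y)=C(1+|y|)^3e^{-y^2/2+|y|}.$$
In the same range, $\psi\ge\psi_0(y)=C^{-1}e^{-(|y|+1)^2/1.8}$, and $\int\Psi^2/\psi_0<\infty$.

Under both laws, all recruits have $d_j\ge d$ with probability $1-o(1)$. In proving (4), we may therefore replace the denominator of $X_j$ by $\max(d_j,d)$. This makes $X_j$ a $(2/d)$-Lipschitz function of each count.

Condition on $\mathcal H$ and on the types of the unrecruited vertices. Under $P_\theta$, the $H_j^\pm$ are then independent sums of independent Bernoulli variables with parameters $O(p)$. Their conditional means $\nu_j^\pm$ are $O(d)$ and satisfy
$$\mathbb E(\nu_j^\pm-\nu_j)^2=O(np^2)=O(d^2/n).$$

For $j>m$, the $W_1$ distances between the counts under the two laws total at most
$$\delta_j=Cp\sqrt d+|\nu_j^+-\nu_j|+|\nu_j^--\nu_j|,$$
and $\mathbb E\delta_j^2=O(d^2/n)$. The two densities of $y_j$ differ by at most $Cb\delta_j\Psi/d$, and both are at least $\psi_0$. Their squared Hellinger distance thus has mean $O(b^2/n)$.

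For $j\le m$, compare the counts directly. The squared Hellinger distance is $O(p+\sum_\pm(\nu_j^\pm-\nu_j)^2/d)$, which has mean $O(d/n)$.

The sum over $j$ is $O(b^2+md/n)=O(b^2+1/d)$. This proves (4).

**Step 4: the derivative in $\theta$.** Work under $Q_\theta$. Fix a recruit $j$ and drop its index. Write $D=d_j$ and $\mu=\theta\lambda w$.

Given $w$, the variable $D$ is a binomial plus an independent Poisson variable, with mean $\mu-pw/2$. Given $D$, the variable $X$ is a mean of $D$ independent signs. So, for each fixed $k$, the $L^k$ norms satisfy
$$\|D-\mu\|_k=O(\sqrt d),\qquad\|(D+1)^{-1}\|_k=O(1/d),\qquad\|X\|_k=O(d^{-1/2}). \tag{5}$$

Let $q_\theta$ be the density of $y_j$ given $\mathcal H$, and let a dot denote $\partial_\theta$. We use three facts:

- $\partial_\nu\mathbb Eg(H)=\mathbb E[g(H+1)-g(H)]$ for $H\sim$ Poisson$(\nu)$;
- a new neighbor with covariate $\pm1$ moves $X$ by $(\pm1-X)/(D+1)$;
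- $\partial_\varsigma\psi=\psi''/2$.

Together with Taylor's formula, they give
$$\dot q_\theta=\mathbb E\Big[bX\Big(1-\frac\mu{D+1}\Big)\psi'+\frac12\Big(\dot\varsigma_\theta+\frac{b^2}{\lambda w}\,\frac{\mu^2(1+X^2)}{(D+1)^2}\Big)\psi''+O\Big(\frac d{(D+1)^3}\Big)\Psi\ \Big|\ \mathcal H\Big],$$
where $\psi'$ and $\psi''$ are evaluated at $(y;b\theta X,\varsigma_\theta)$.

By (5), the coefficient of $\Psi$ is $O(d^{-2})$ in $L^2$. The coefficient of $\psi''$ equals $\frac12(\dot\varsigma_\theta+b^2/(\lambda w))$ up to $O(d^{-3/2})$ in $L^2$. This leading part vanishes if $\kappa=0$ and is $O(\tau/d)$ if $\kappa=1$.

In the first term, $1-\mu/(D+1)$ equals $(D-\mu)/\mu$ up to $O(1/d)$ in $L^4$. Also $\psi'=\psi'(y;0,1)+O(|X|+1/d)\Psi$. Each substitution costs $\Psi$ times a variable that is $O(d^{-3/2})$ in $L^2$.

Since $\mathbb E[X\mid\mathcal H,D]=z/D$ and $\mathbb E[D-\mu\mid\mathcal H]=r-\lambda w$,
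$$\mathbb E\Big[X\frac{D-\mu}\mu\ \Big|\ \mathcal H\Big]=\frac{z(r-\lambda w)}{\mu^2}-\mathbb E\Big[X\frac{(D-\mu)^2}{\mu^2}\ \Big|\ \mathcal H\Big].$$
The last term is again $O(d^{-3/2})$ in $L^2$. Using $d^{-3}\le1/(dv)$, we obtain
$$\Big|\dot q_\theta(y)-b\,\psi'(y;0,1)\frac{z(r-\lambda w)}{\mu^2}\Big|\le U_\theta\Psi(y),\qquad\mathbb EU_\theta^2=O\Big(\frac1{dv}+\frac{\kappa v}{d^4}\Big), \tag{6}$$
where $U_\theta$ does not depend on $y$.

**Step 5: averaging over the weights.** The main term in (6) shrinks once the unobserved weight is averaged out. To keep the weights conditionally independent, we change $\theta$ one side at a time.

For $t\in(0,1]$, let $Q^*$ use $\theta=2+t$ for the observations $O_j$ on side 1 and $\theta=2$ for those on side 2. Let $\mathcal F$ be $\mathcal H$ without the weights on side 1. Given $\mathcal F$, these weights are independent, with densities proportional to $\rho(w_j)L_j(w_j)$, where
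$$L_j(w_j)=\prod_{k\le n,\ k\text{ on side }2}p_{jk}^{s_{jk}}(1-p_{jk})^{1-s_{jk}}.$$
So the $O_j$ are independent given $\mathcal F$ under both $Q_2$ and $Q^*$, and only those on side 1 differ in law.

Take $j$ on side 1. Differentiation gives $wL'/L=\sum_{k\le n}(s_{jk}-p_{jk})/(1-p_{jk})$. Hence $r-\lambda w=wL'/L+\Delta$, where
$$\Delta=\sum_{k\le n,\ k\ne j}\Big\{p_{jk}-\frac{p_{jk}(s_{jk}-p_{jk})}{1-p_{jk}}\Big\}-\lambda w.$$
Given the type of $j$, the summands are independent, are $O(p)$, and have mean $pw/2$. Thus $\|\Delta\|_4=O(p\sqrt n)=O(d/\sqrt n)$.

Because $\rho$ vanishes at its endpoints, integration by parts, as in the proof of the van Trees inequality (Gill and Levit, 1995), gives
$$\mathbb E\Big[\frac{r-\lambda w}{w^2}\ \Big|\ \mathcal F\Big]=\mathbb E\Big[\frac{1+\Delta}{w^2}-\frac{\rho'(w)}{w\rho(w)}\ \Big|\ \mathcal F\Big].$$
The variable $z$ is $\mathcal F$-measurable, with $\mathbb E[z^2\mid w]=O(d)$ and $\|z\|_4=O(\sqrt d)$. By Jensen's inequality,
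$$\mathbb E\Big(\mathbb E\Big[\frac{z(r-\lambda w)}{\mu^2}\ \Big|\ \mathcal F\Big]\Big)^2\le\frac C{d^4}\Big(\frac d{\tau^2}+\frac{d^3}n\Big)=O\Big(\frac1{dv}+\frac1{dn}\Big). \tag{7}$$

The density of $y_j$ given $\mathcal F$ is $\bar q_\theta=\mathbb E[q_\theta\mid\mathcal F]\ge\psi_0$. By (6) and (7),
$$\mathbb E\,\mathrm{Hel}^2(\bar q_2,\bar q_{2+t})\le\frac t4\int_2^{2+t}\mathbb E\int\frac{(\partial_\theta\bar q_\theta)^2}{\psi_0}\,dy\,d\theta\le Ct^2\Big(\frac1{dv}+\frac{\kappa v}{d^4}+\frac1{dn}\Big).$$
This covers the recruits with $j>m$.

For $j\le m$, reveal $w_j$ and $H_j^\pm$ as well. The Poisson means are of order $d$ and change by $O(td)$. The conditional mean and variance of $y_j$ change by $O(t)$. The squared Hellinger distance is therefore $O(t^2d)$.

Summing over $j$ bounds $\mathrm{TV}^2(Q_2,Q^*)$. Exchanging the roles of the sides gives the same bound for $\mathrm{TV}^2(Q^*,Q_{2+t})$. Since $md\le n/d$, combining these with (4) yields
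$$\mathrm{TV}(P_2,P_{2+t})\le Ct\sqrt{1+I_\kappa}+Cb+o(1).$$

Let $t$ be the largest multiple of $1/n$ not exceeding $c_1(1+I_\kappa)^{-1/2}$. Since $I_\kappa\le3n$, it is at least half of this value for large $n$. Choose $b$ and $c_1$ small enough that the total variation is at most $1/4$.

The two values of $\beta_2$ differ by $bt$. Under one of the two laws, every estimator therefore errs by at least $bt/2$ with probability at least $3/8$. Populations outside $\mathcal P_\kappa$ have probability at most $0.02$, so some member of $\mathcal P_\kappa$ gives an error probability of at least $1/4$.

The two values of $N$ are in the ratio $1+t/2$. The same argument thus applies to $|\tilde N/N-1|$, with threshold $t/6$. $\square$

## References

Barbour, A. D., Holst, L. and Janson, S. (1992). *Poisson Approximation*. Oxford University Press.

Boucher, V. and Houndetoungan, A. (2025). Estimating peer effects using partial network data. arXiv:2509.08145.

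Bramoullé, Y., Djebbari, H. and Fortin, B. (2009). Identification of peer effects through social networks. *Journal of Econometrics* 150, 41–55.

Chandrasekhar, A. and Lewis, R. (2016). Econometrics of sampled networks. Working paper.

Chung, F. and Lu, L. (2002). Connected components in random graphs with given expected degree sequences. *Annals of Combinatorics* 6, 125–145.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Graham, B. S. (2008). Identifying social interactions through conditional variance restrictions. *Econometrica* 76, 643–660.

Haldane, J. B. S. (1941). The fitting of binomial distributions. *Annals of Eugenics* 11, 179–181.

Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Lewbel, A., Qu, X. and Tang, X. (2025). Estimating social network models with link misclassification. arXiv:2509.07343.

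Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. *Review of Economic Studies* 60, 531–542.

Marray, K. (2025). Estimating spillover effects from sampled connections. arXiv:2410.17154.

Rose, C. and Yu, L. (2021). Identification of peer effects with miss-specified peer groups: missing data and group uncertainty. arXiv:2104.10365.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, W. W. and Jadbabaie, A. (2025). Weak identification in peer effects estimation. arXiv:2508.04897.

Yauck, M. (2022). On the estimation of peer effects for sampled networks. arXiv:2208.09102.
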